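# CONSTRAINED ONLINE LEARNING WITH NOISY VALUES: OPTIMAL RATES FROM TERMINAL TO HARD VIOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider constrained online convex optimization with adversarial constraints and finite-variance feedback. In this model the LEDGER algorithm has $O(\sqrt T)$ regret and overspends by $O(\sqrt{T\log T})$ on the worst window. We extend this guarantee, with no additional assumption, to every convex, positively homogeneous metric $N$ between terminal and hard violation. For bounded constraint levels and fixed positive noise, we determine the optimal violation for each such metric. At square-root regret it is $\Theta(\sqrt{T\log T}+\mathfrak R(N))$, where $\mathfrak R(N)$ is the expected value of $N$ on random signs. The constants depend on neither the metric nor the dimension. When value and direction errors are independent, a martingale version of $\mathfrak R$ gives the optimal dimension-free rate uniformly over noise levels $\sigma\in[0,1]$. For hard violation this rate is $\Theta(\sqrt{T\log T}+\sigma T)$. Dependence between the errors raises it to $\widetilde\Theta(\sqrt T+\sqrt\sigma\,T)$. The algorithm uses a backward recursion to reduce the metric to one signed constraint, and it forecasts the bias caused by clipping heavy-tailed values. An efficient version controls unions of $k$ windows for all $k$ at once.

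## 1 INTRODUCTION

In constrained online convex optimization, a learner chooses $x_t$, pays a convex loss, and incurs a constraint level $v_t=\gamma_t(x_t)$ that should be nonpositive. A violation metric specifies which negative levels may offset which positive ones. The usual choices are terminal, budget and hard violation:
$$\mathrm{CCV}(v)=\Big[\sum_t v_t\Big]_+,\qquad \mathrm{WCV}(v)=\max_{\text{windows }I}\Big[\sum_{t\in I}v_t\Big]_+,\qquad \mathrm{ICV}(v)=\sum_t[v_t]_+ .$$

Anonymous (2026) studied levels observed with noise of variance at most $\sigma^2$. The main result of that paper, its Theorem 4.1, gives $O(\sqrt T)$ regret and $O(\sqrt{T\log T})$ budget violation. Hard violation, in contrast, must be linear when the noise law is unknown (Aggarwal, 2026).

These results leave open what can be controlled in between. One may want to limit overspend on the worst $k$ windows together, on every periodic schedule, or on any prescribed family of sets of rounds. They also leave open the rates as $\sigma\to0$. We treat both questions for all metrics of the form
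$$N(v)=\max_{w\in\mathcal H}\langle w,v\rangle,\qquad \{0,\mathbf 1\}\subseteq\mathcal H\subseteq[0,1]^T,\quad\mathcal H\text{ compact}.\tag{1}$$
These are exactly the convex, positively homogeneous functions with $\mathrm{CCV}\le N\le\mathrm{ICV}$.

| Metric and feedback | Earlier bounds | This paper |
|---|---|---|
| Any $N$; fixed $\sigma>0$ | CCV, WCV and ICV only | $\Theta(\sqrt{T\log T}+\mathfrak R(N))$ |
| Any $N$; independent errors | none in general | $\Theta(\sqrt{T\log T}+\mathfrak W_{\sigma,1}(N))$ |
| Budget | $\Omega(\sigma\sqrt{T\log T})$, $O(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ |
| $k$ windows; independent errors | $O(k\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T}+\sigma\sqrt{kT})$ |
| Hard; independent errors | $\Omega(\sigma T)$ | $\Theta(\sqrt{T\log T}+\sigma T)$ |
| Hard; dependent errors | $\Omega(\sigma T)$ | $\widetilde\Theta(\sqrt T+\sqrt\sigma\,T)$ |

*Table 1: Dimension-free expected violation at $O(\sqrt T)$ regret, for bounded levels. After the first row, the new rates are uniform in $\sigma\in[0,1]$. The widths $\mathfrak R$ and $\mathfrak W$ are defined in (4).*

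**Contributions.**

1. **A guarantee for every metric.** Theorem 4.1 bounds any metric (1) by $O(\sqrt{T\log T})$ plus its expected value on a worst-case martingale. The regret is $O(\sqrt T)$. The LEDGER rates are the case $N=\mathrm{WCV}$.
2. **Matching lower bounds, metric by metric.** With bounded levels and fixed positive noise, a metric can be kept at the LEDGER rate if and only if $\mathfrak R(N)=O(\sqrt{T\log T})$. It can be kept sublinear if and only if $\mathfrak R(N)=o(T)$ (Corollary 4.6).
3. **The approach to zero noise.** For independent errors the characterization is uniform in $\sigma$. Dependent errors do not change the budget rate, but they change the noise coefficient of hard violation from $\sigma$ to $\sqrt\sigma$, up to a logarithm.

**Technical approach.** A backward recursion writes $N$ as a martingale value plus a sum of increments. Moment duality turns each increment into an observation of a signed constraint that every feasible action satisfies. Applied to raw heavy-tailed values, this argument can lose a power of $T$. We therefore clip the values and forecast the resulting bias. The forecast is tested along a chain supplied by the Bernoulli theorem of Bednorz and Latała (2014).

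**Related work.** With exact feedback, Sinha and Vaze (2024) and Yu et al. (2026) obtain $O(\sqrt T\log T)$ hard violation, and Sarkar and Sinha (2026) obtain $O(\sqrt T)$ in fixed dimension. Bechavod et al. (2025a,b) bound violation on a given collection of subsequences when outcomes are observed exactly. The closest works are Anonymous (2026) and the arXiv paper of the same title (Aggarwal, 2026). The latter adds hindsight comparators and the linear hard-violation bound. Appendix A gives the origins of our tools.

## 2 SETTING

Logarithms are natural, and $c,C$ denote positive absolute constants. The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. After the learner picks $x_t\in\mathcal K$, the adversary picks convex $\widehat G$-Lipschitz functions $\ell_t,\gamma_t$. Let $p_t,q_t$ be their subgradients at $x_t$, and let $v_t=\gamma_t(x_t)$.

The field $\mathcal F_t$ contains everything that precedes the feedback of round $t$, and $\mathbb E_t$ denotes conditioning on it. The learner sees $(\tilde p_t,\tilde q_t,\tilde v_t)$, where $\tilde v_t=v_t+\varepsilon_t$ and
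$$\mathbb E_t\tilde p_t=p_t,\quad \mathbb E_t\tilde q_t=q_t,\quad \mathbb E_t\varepsilon_t=0,\qquad \mathbb E_t\|\tilde p_t\|^2,\ \mathbb E_t\|\tilde q_t\|^2\le\widehat G^2,\quad \mathbb E_t\varepsilon_t^2\le\sigma^2.\tag{2}$$
The bounds $D,\widehat G,\sigma$ are known. Put $L=D\widehat G$ and $B=\max\{L,\sigma\}$.

The learner may have two optional pieces of information. The first is a *level bound* $M\in[B,\infty]$ with $v_t\ge-M$. The choice $M=\infty$ imposes nothing. The second is that the feedback is *decoupled*, meaning $\mathbb E[\tilde q_t\mid\mathcal F_t,\varepsilon_t]=q_t$. This holds if the value and direction errors are conditionally independent, and in particular if either is zero. Set
$$s=\sigma\ \text{ if the feedback is known to be decoupled},\qquad s=\sqrt{\sigma^2+\sigma L}\ \text{ otherwise}.\tag{3}$$

**Comparators and metrics.** We assume that the random set $\mathcal U=\{u\in\mathcal K:\gamma_t(u)\le0\text{ for all }t\le T\}$ is almost surely nonempty. Regret is measured in hindsight:
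$$\mathrm{Reg}_T=\max_{u\in\mathcal U}\sum_t\big(\ell_t(x_t)-\ell_t(u)\big).$$

Every metric (1) is nonnegative, subadditive, nondecreasing, and 1-Lipschitz in each coordinate. Let $\mathrm{WCV}^{(k)}$ be the largest sum over a union of at most $k$ windows. Then $\mathrm{WCV}^{(1)}=\mathrm{WCV}$ and $\mathrm{WCV}^{(T)}=\mathrm{ICV}$. For a vector $\zeta$ of independent uniform signs, define
$$\mathfrak R(N)=\mathbb EN(\zeta),\qquad \mathfrak W_{s,M}(N)=\sup_\xi\mathbb EN(\xi).\tag{4}$$
The supremum is over martingale difference sequences with $|\xi_t|\le M$ and conditional variances at most $s^2$. It is nondecreasing in both parameters, and $\mathfrak W_{as,aM}=a\mathfrak W_{s,M}$ for $a>0$.

**Lemma 2.1 (Widths).** *Every metric satisfies*
$$\mathfrak R\ge\sqrt{T/8},\qquad \min\{s,M\}\,\mathfrak R\le\mathfrak W_{s,M}\le M\,\mathfrak R .$$
*Moreover $\mathfrak W_{s,\infty}(\mathrm{WCV}^{(k)})\le2s\sqrt{kT}$, and $\mathfrak R(\mathrm{WCV}^{(k)})\ge\sqrt{kT}/4$ for $k\le T$.*

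*Proof.* By Khintchine's inequality, the positive part of a sum of $n$ signs has mean at least $\sqrt{n/8}$. Apply this to all rounds, and to $k$ disjoint blocks of length $\lfloor T/k\rfloor$, to get the two lower bounds on $\mathfrak R$.

The choice $\xi=\min\{s,M\}\zeta$ bounds $\mathfrak W$ from below. For the upper bound, replace $\xi_T,\dots,\xi_1$ in turn by $M\zeta_T,\dots,M\zeta_1$. No replacement lowers the expectation, because $M\zeta_t$ maximizes the mean of any convex function among centered laws on $[-M,M]$.

For the window bound, take any $y\in\mathbb R^T$ and $\beta>0$. Put $g_0=0$ and $g_t=\mathrm{clip}(g_{t-1}+\beta y_t,0,1)$. The projection inequality gives
$$2\beta y_t(w-g_t)\le(w-g_{t-1})^2-(w-g_t)^2\qquad(w\in[0,1]).$$
The indicator of $k$ windows has at most $2k$ constant runs after its initial zeros. Telescoping on each run gives
$$\mathrm{WCV}^{(k)}(y)\le\sum_tg_ty_t+k/\beta.\tag{5}$$
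For $y=\xi$ we have $\mathbb Eg_t\xi_t=\mathbb E(g_t-g_{t-1})\xi_t\le\beta s^2$. Optimize over $\beta$. ∎

**Feasibility and gated comparison.** If $\gamma_t(u)\le0$, convexity gives $v_t\le\langle q_t,x_t-u\rangle\le L$. In particular $|v_t|\le M$. We will weight $\tilde q_t$ by a function of the current noisy value. The next lemma bounds the correlation this creates.

**Lemma 2.2 (Cost of a gate).** *Let $g_t\in[0,1]$ be a $\beta$-Lipschitz function of $\tilde v_t$, where the function and $\beta$ are $\mathcal F_t$-measurable. Then for all $u\in\mathcal K$ with $\gamma_t(u)\le0$,*
$$\langle\mathbb E_t[g_t\tilde q_t],x_t-u\rangle\ge v_t\,\mathbb E_tg_t-\beta(s^2-\sigma^2).$$

*Proof.* The left side equals $\langle q_t,x_t-u\rangle\mathbb E_tg_t+\mathrm{Cov}_t(g_t,\langle\tilde q_t,x_t-u\rangle)$. The covariance vanishes for decoupled feedback. In general it is at least $-\beta\sigma L$, since $\mathrm{Var}_t(g_t)\le\beta^2\sigma^2$. ∎

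## 3 STATISTICAL LIMITS FOR GENERAL METRICS

Let $T\ge2$, $0\le\sigma\le1$ and $n_T=\lceil8\log(8T^2)\rceil$. A *normalized instance* has $\widehat G=1$, $D=M=3$ and $\mathcal K=[0,1]\times\mathbb B$, where $\mathbb B$ is a Euclidean unit ball of dimension at least $n_T$. The proofs are in Appendix B.

### 3.1 The width of the metric

Fluctuating levels can be indistinguishable from observation noise.

**Proposition 3.1 (Width lower bound).** *Suppose a learner has expected regret at most $R_T$ on all decoupled normalized instances. For every metric $N$, its worst-case expected violation on these instances is at least $\frac12(\mathfrak W_{\sigma,1}(N)-R_T)$. The same holds on $\mathcal K=[0,1]$ with exact directions and $|\gamma_t|\le1$.*

### 3.2 Small value noise

The logarithm in the budget rate persists at $\sigma=0$, because direction noise alone can force it.

**Proposition 3.2 (Exact values).** *Suppose a learner has expected regret at most $T^{3/4}/4$ on all normalized instances with exact values. Then $\mathbb E\,\mathrm{CCV}(v)\ge\frac1{16}\sqrt{T\log T}$ on one of them.*

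With dependent errors, all direction information can be confined to the rare rounds on which the value is uninformative.

**Proposition 3.3 (Dependent errors).** *For every learner and every metric $N$, some normalized instance with zero losses has*
$$\mathbb EN(v)\ge\sqrt{\frac{\sigma}{32\,n_T}}\;\mathfrak R(N).$$

## 4 ACHIEVABLE GUARANTEES WITH GATED CONSTRAINTS

### 4.1 From a metric to a signed constraint

A *stream* is a sequence of pairs $(r_t,g_t)\in\mathbb R\times[0,1]$, each computed from the feedback up to round $t$. It is *$V$-valid*, for $V\ge L$, if almost surely
$$\mathrm{Var}_t(r_t)\le V^2,\qquad \mathbb E_tr_t\le\langle\mathbb E_t[g_t\tilde q_t],x_t-u\rangle\quad\text{for all }u\in\mathcal K\text{ with }\gamma_t(u)\le0.\tag{6}$$
Thus $(r_t,g_t\tilde q_t)$ is an unbiased observation of an affine constraint that all feasible actions satisfy.

We attach a stream to each metric $N$. If $\sigma=0$, it is $r_t=[v_t]_+$ and $g_t=\mathbf 1\{v_t>0\}$. If $\sigma>0$, it is built in three steps.

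**Corrected values.** If $M=\infty$, put $y_t=\tilde v_t$ and $I=\mathbb R$. Otherwise put $I=[-3M,3M]$ and
$$y_t=\mathrm{clip}(\tilde v_t,-2M,2M)+\hat b_t,\qquad|\hat b_t|\le\sigma^2/(4M).\tag{7}$$
Here $\hat b_t$ is a forecast of the clipping bias, computed from the past by rule (17). Note that $y_t\in I$.

**Backward recursion.** Put $\Phi_T=N$ and
$$\Phi_{t-1}(z_1,\dots,z_{t-1})=\sup_\xi\mathbb E\,\Phi_t(z_1,\dots,z_{t-1},\xi),$$
where $\xi$ ranges over finitely supported centered variables in $I$ with $\mathbb E\xi^2\le4s^2$. Let
$$\phi_t(y)=\Phi_t(y_1,\dots,y_{t-1},y)-\Phi_{t-1}(y_1,\dots,y_{t-1}).$$

**The gate.** Let $(a_t,\beta_t)\in\mathbb R\times[0,\infty)$ be the pair of least norm satisfying
$$\phi_t(y)\le a_ty+\beta_t(y^2-4s^2)\qquad(y\in I).\tag{8}$$
Lemma 4.3 shows that it exists. With $h_t(y)=\mathrm{clip}(a_t+\beta_ty,0,1)$, the stream is
$$g_t=h_t(y_t),\qquad r_t=\phi_t(y_t)+h_t(0)\,(\tilde v_t-y_t).\tag{9}$$

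Write $f(z)=1+z+z^2/2$ and $F(z)=f(\max\{z,-1\})$.

> **Algorithm 1: AUDIT**
>
> **Input:** $T,\mathcal K,D,\widehat G,V$, and $J$ streams $(r^j_t,g^j_t)$.
>
> Set $\Lambda=\log(196JT)$, $R=L\sqrt T$, $\alpha=V^{-1}\sqrt{\Lambda/(6T)}$ and $\nu=1+5\alpha^2V^2$.
>
> Set $W_0^j=S_0=1$ and pick $x_1\in\mathcal K$.
>
> **for** $t=1,\dots,T$:
> 1. Play $x_t$, observe the feedback, and compute every $(r_t^j,g_t^j)$.
> 2. Set $\lambda_t=\frac{\alpha}{\nu J}\sum_jW^j_{t-1}g^j_t$ and $\eta_t=2D^2/(RS_{t-1})$.
> 3. Set $x_{t+1}=\Pi_{\mathcal K}\big(x_t-\eta_t(\tilde p_t+R\lambda_t\tilde q_t/S_{t-1})\big)$.
> 4. Set $W_t^j=W_{t-1}^jF(\alpha r_t^j)/\nu$, $W_t=\frac1J\sum_jW_t^j$ and $S_t=\max\{S_{t-1},\sqrt{W_t}\}$.

### 4.2 Square-root regret and control of every metric

**Theorem 4.1 (AUDIT: regret and violation guarantee).** *Assume (2) and that $\mathcal U\ne\emptyset$ almost surely. Let $N_1,\dots,N_J$ be metrics of the form (1). Run Algorithm 1 on their streams with $V=B$. Then*
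$$\mathbb E\,\mathrm{Reg}_T\le6L\sqrt T,\qquad \mathbb EN_j(v)\le5B\sqrt{T\log(196JT)}+C\,\mathfrak W_{s,M}(N_j)\quad(j\le J).\tag{10}$$
*If $M=\infty$, one can take $C=3$. If $M<\infty$, the last term is at most $CM\,\mathfrak R(N_j)$.*

For $J=1$, $N_1=\mathrm{WCV}$ and $M=\infty$, Lemma 2.1 bounds the last term by $6s\sqrt T$. This recovers the LEDGER rates under that algorithm's assumptions. At $D=\widehat G=\sigma=1$ and $T=10^4$, our budget bound is below 2,800. The bound evaluated by Anonymous (2026, App. C.6) is 61,795, and the trivial bound is 10,000.

### 4.3 Proof design: three separate tasks

The proof controls the sum of a valid stream, checks that (9) is valid, and accounts for clipping. Appendix C proves the three corresponding lemmas.

**Lemma 4.2 (Stream control).** *If all streams are $V$-valid, then $\mathbb E\,\mathrm{Reg}_T\le6L\sqrt T$ and $\mathbb E[\sum_tr_t^j]_+\le5V\sqrt{T\Lambda}$ for every $j$.*

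**Lemma 4.3 (Validity).** *For $\sigma>0$, a pair satisfying (8) exists, and the stream (9) is $B$-valid.*

**Lemma 4.4 (Forecasting the bias).** *Let $\sigma>0$, $M<\infty$ and $\mu_t=\mathbb E_ty_t$. Rule (17) ensures*
$$\mathbb EN(v-\mu)\le C\sigma\,\mathfrak R(N),\qquad \mathbb E\sum_th_t(0)(\mu_t-v_t)\le8\sigma\sqrt T.$$

Lemma 4.4 is what makes clipping at a constant level possible. Without the forecast, the clipping bias could sum to order $\sigma^2T/M$.

*Proof of Theorem 4.1.* If $\sigma=0$, the stream is valid because $g_t$ is $\mathcal F_t$-measurable. Since $N\le\mathrm{ICV}$, Lemma 4.2 gives the result.

Let $\sigma>0$. Lemmas 4.2 and 4.3 give the regret bound. Fix $N=N_j$. Nearly optimal choices at each node of the recursion define a martingale on a finite tree, so $\Phi_0\le\mathfrak W_{2s,3M}(N)$. Telescoping (9) gives
$$N(y)=\Phi_0+\sum_tr_t+\sum_th_t(0)(y_t-\tilde v_t).\tag{11}$$

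If $M=\infty$, the last sum vanishes and $N(v)\le N(y)+N(-\varepsilon)$. Hence
$$\mathbb EN(v)\le2\mathfrak W_{s,\infty}+5B\sqrt{T\Lambda}+\mathfrak W_{\sigma,\infty},$$
which gives (10) with $C=3$.

If $M<\infty$, use $N(v)\le N(y)+N(\mu-y)+N(v-\mu)$. The martingale differences $\mu_t-y_t$ are bounded by $4M$. Their conditional variances are at most $\sigma^2$, because clipping is 1-Lipschitz. Since $h_t(0)$ is determined by the past, (11) and Lemma 4.4 give
$$\mathbb EN(v)\le\mathfrak W_{2s,3M}+5B\sqrt{T\Lambda}+8\sigma\sqrt T+\mathfrak W_{\sigma,4M}+C\sigma\mathfrak R .$$
The two widths sum to at most $7\mathfrak W_{s,M}$. Lemma 2.1 gives $\sigma\sqrt{T/8}\le\sigma\mathfrak R\le\mathfrak W_{s,M}\le M\mathfrak R$, which completes the proof. ∎

### 4.4 All window counts and an unknown horizon

For unions of windows, the recursion can be replaced by the explicit gate of (5).

**Corollary 4.5 (Efficient version).** *Without a level bound, one algorithm has $\mathbb E\,\mathrm{Reg}_T\le6L\sqrt T$ and, for every $1\le k\le T$,*
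$$\mathbb E\,\mathrm{WCV}^{(k)}(v)\le15B\sqrt{T\log(14T)}+6s\sqrt{kT}.$$
*It uses one projection and $O(d+\log T)$ arithmetic operations per round. If $T$ is unknown, both bounds hold up to an absolute factor.*

In particular, about $\log T$ windows together cost no more in order than one window. Appendix D gives the proof.

### 4.5 Consequences for the minimax rate

Consider learners whose expected regret is at most $18\sqrt T$ on all normalized instances. Let $\mathfrak V_\sigma(N)$ be the infimum, over these learners, of the worst-case value of $\mathbb EN(v)$. Define $\mathfrak V^{\rm dec}_\sigma(N)$ in the same way using only decoupled instances.

**Corollary 4.6 (Minimax rates).** *For all $T$ above an absolute constant, every metric $N$ and every $\sigma\in[0,1]$,*
$$\mathfrak V^{\rm dec}_\sigma(N)=\Theta\big(\sqrt{T\log T}+\mathfrak W_{\sigma,1}(N)\big),\tag{12}$$
$$c\Big(\sqrt{T\log T}+\mathfrak W_{\sigma,1}(N)+\sqrt{\tfrac{\sigma}{\log T}}\,\mathfrak R(N)\Big)\le\mathfrak V_\sigma(N)\le C\Big(\sqrt{T\log T}+\mathfrak W_{\sqrt\sigma,1}(N)\Big),\tag{13}$$
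*with absolute constants. In particular, for fixed $\sigma>0$,*
$$\mathfrak V_\sigma(N)=\Theta_\sigma\big(\sqrt{T\log T}+\mathfrak R(N)\big).\tag{14}$$

*Proof.* For the upper bounds, apply Theorem 4.1 with $L=M=3$ and either $s=\sigma$ or $s\le2\sqrt\sigma$. For the lower bounds, Proposition 3.2 supplies the term $\sqrt{T\log T}$. That term absorbs the $R_T=18\sqrt T$ subtracted in Proposition 3.1. Proposition 3.3 supplies the third term in (13). Finally, $\sigma\mathfrak R\le\mathfrak W_{\sigma,1}\le\mathfrak W_{\sqrt\sigma,1}\le\mathfrak R$ gives (14). ∎

The order (14) already holds on $[0,1]$. There, Corollary 3.3 of Anonymous (2026) replaces Proposition 3.2. It shows that regret or terminal violation is at least $\frac14\min\{\sigma,1\}\sqrt{T\log T}$ on one of two Gaussian instances.

Table 1 follows from Corollary 4.6 and Lemma 2.1. As a further example, the indicators of a set family of VC dimension $k$ have $\mathfrak R\le C\sqrt{kT}$ (Dudley, 1978; Haussler, 1995). With bounded levels, the worst overspend over any such family is therefore $O(\sqrt{T(k+\log T)})$.

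**The level bound in (14) is necessary.** Let
$$N(z)=\max_{|S|\le\sqrt T}\Big[\sum_{t\notin S}z_t\Big]_+ .$$
Then $\mathfrak R(N)\le2\sqrt T$, so (14) gives the rate $\sqrt{T\log T}$. Without a level bound, and with $\sigma=1$, square-root regret forces violation $\Omega(T^{3/4})$ in this metric (Appendix B.1).

**Scope of the guarantee.** The bounds are in expectation. We do not claim that the stream of an arbitrary metric can be computed efficiently. For $M=\infty$, we do not prove (10) optimal for every metric. For dependent errors and vanishing $\sigma$, (13) is tight within $\sqrt{\log T}$ for every $\mathrm{WCV}^{(k)}$, but the gap may be larger for other metrics. Propositions 3.2 and 3.3 use noisy directions, logarithmic dimension and an adversary that sees the current action.

## 5 CONCLUSION

Under finite-variance feedback with bounded levels and fixed positive noise, the optimal violation has two terms. One is $\sqrt{T\log T}$ and is shared by all metrics. The other is the value of the metric on random signs. Budget and hard violation are two cases of this formula. As the value noise vanishes, the second term also depends on whether value and direction errors may be dependent.

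## A RELATED WORK AND ATTRIBUTION

**Signed constraints.** Exponential constraint weights appear in Sinha and Vaze (2024), Yu et al. (2026) and LEDGER. For a single stream, LEDGER as analyzed by Aggarwal (2026) could replace Lemma 4.2, with other constants. From LEDGER we take the device of raising very negative levels in the analysis. The gradient inequality and the tracking argument in (5) follow Zinkevich (2003). The auxiliary iterate is from Nemirovski et al. (2009). Inequality (15) is an Azéma–Yor type bound of the kind used by Dawid et al. (2011).

**Recursions and forecasts.** Backward recursions with Rademacher or martingale values are standard in online learning (Cesa-Bianchi et al., 1997; Rakhlin et al., 2012). Choosing a forecast so that a bettor cannot gain is defensive forecasting (Vovk et al., 2005). The factor $f$ is Catoni's (2012). Bartl and Mendelson (2025) chain robust estimates for independent samples.

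**Lower bounds.** Proposition 3.1 extends the exchange of noise and levels in Aggarwal (2026) to general martingales and metrics. Rare large observations, as in Proposition 3.2, are a standard source of lower bounds for heavy-tailed estimation.

**What is new.** Our contributions are the reduction (9), the removal of clipping bias in Lemma 4.4, the construction of Proposition 3.3, and the resulting rates for general metrics.

## B PROOFS OF THE LOWER BOUNDS

Write $x=(x^0,x')$ with $x^0\in[0,1]$ and $x'\in\mathbb B$. Loss directions are always exact.

### B.1 Levels that look like noise

*Proof of Proposition 3.1.* Take $\xi$ admissible for $\mathfrak W_{\sigma,1}$ and independent of the learner's random seed. Let $\ell_t(x)=-x^0$, and define two instances:
$$\mathsf A:\ \gamma_t(x)=\tfrac12(x^0-1),\ \ \varepsilon_t=\tfrac12\xi_t;\qquad \mathsf B:\ \gamma_t(x)=\tfrac12(x^0-1+\xi_t),\ \ \varepsilon_t=0.$$
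Both have exact directions. Actions with $x^0=1$ are feasible in $\mathsf A$, and actions with $x^0=0$ are feasible in $\mathsf B$.

The observations coincide in the two instances, so the actions coincide. The regret bound in $\mathsf A$ gives $\mathbb E\sum_t(1-x_t^0)\le R_T$. In $\mathsf B$ we have $\xi_t=2v_t+(1-x_t^0)$, and hence
$$N(\xi)\le2N(v)+\sum_t(1-x_t^0).$$
Take expectations and then the supremum over $\xi$. ∎

Without a level bound, this proof needs only $\xi_t\le1$ in place of $|\xi_t|\le1$. For the example in Section 4.5, let $p=1/(2\sqrt T)$. Take independent $\xi_t$ equal to $-(1-p)/\sqrt p$ with probability $p$ and to $\sqrt p$ otherwise. These are centered with variance $1-p$. By Markov's inequality, at most $\sqrt T$ of them are negative with probability at least $1/2$. Thus $\mathbb EN(\xi)\ge\frac12\sqrt p\,(T-\sqrt T)=\Omega(T^{3/4})$.

### B.2 A hidden feasible action

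Put $n=n_T$. Let $U$ be uniform on $\{\pm n^{-1/2}\}^n$, padded with zeros. Call round $t$ *far* if $\langle U,x_t'\rangle\le1/2$. For a fixed action, Hoeffding's inequality bounds the probability of the opposite event by $e^{-n/8}\le1/(8T^2)$. Hence, for any fixed action sequence, all rounds are far with probability at least $1-1/(8T)$.

In the instances that depend on $U$, a round that is not far has $\gamma_t\equiv0$ and exact feedback.

*Proof of Proposition 3.2.* Let $\ell_t(x)=-x^0$, $\rho=\sqrt{\log T/(64T)}$ and $p=8\rho^2\le1/2$. Instance $\mathsf B$ has $\gamma_t(x)=\rho x^0$ and exact feedback. On far rounds, instance $\mathsf A_U$ has exact values and
$$\gamma_t(x)=\rho x^0-2\rho\langle U,x'-x_t'\rangle,\qquad \tilde q_t=(\rho,\,-2\rho\,\delta_tU/p),$$
where the $\delta_t$ are independent Bernoulli($p$) variables. The direction is unbiased, with second moment $\rho^2+1/2\le1$. The action $(1,U)$ is feasible on every round.

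Run the learner with the same seed on both instances. The runs agree if every $\delta_t=0$ and all rounds of the $\mathsf B$ run are far. Given the seed, this event has probability at least
$$\tfrac12(1-p)^T\ge\tfrac12e^{-2pT}=\tfrac12T^{-1/4}.$$
The regret in $\mathsf A_U$ is $\sum_t(1-x_t^0)\ge0$. Averaging its bound over $U$ gives
$$\tfrac14T^{3/4}\ge\tfrac12T^{-1/4}\,\mathbb E_{\mathsf B}\sum_t(1-x_t^0).$$
Therefore $\mathbb E_{\mathsf B}\mathrm{CCV}(v)=\rho\,\mathbb E_{\mathsf B}\sum_tx_t^0\ge\rho T/2$. ∎

*Proof of Proposition 3.3.* Assume $\sigma>0$. Set $\rho=\sqrt{\sigma/(8n)}$ and $p=\sigma/2=4n\rho^2$. Draw a fresh uniform sign $\zeta_t$ on every round. On far rounds put
$$\theta_t=\frac1{1-\langle U,x_t'\rangle}\in[\tfrac12,2],\qquad\gamma_t(x)=\rho\zeta_t\theta_t\big(1-\langle U,x'\rangle\big).$$
Then $v_t=\rho\zeta_t$, the Lipschitz constant is at most $2\rho\le1$, and $(0,U)$ is feasible. The feedback takes one of two forms.

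- With probability $1-p$, it is $\tilde v_t=v_t/(1-p)$ and $\tilde q_t=0$.
- With probability $p$, it is $\tilde v_t=0$ and $\tilde q_t=(0,p^{-1/2}\chi e_i)$. Here $i$ is uniform on $\{1,\dots,n\}$, $e_i$ is a basis vector, and $\chi$ is a sign with conditional mean $-\zeta_t\theta_t\sqrt n\,U_i/2\in[-1,1]$.

The value is unbiased, with variance $\rho^2p/(1-p)\le\sigma^2$. The direction has second moment 1. Its mean is $(0,-\zeta_t\theta_tU\sqrt{p/(4n)})=q_t$. So (2) holds.

Now average over $\zeta_t$. In the first case the observed sign is uniform, and in the second case $(i,\chi)$ is uniform. The feedback on a far round thus has one fixed law, whatever $U$ and the learner's past may be.

Up to the first round that is not far, the run therefore has the law of a run whose feedback is independent of $U$. So all rounds are far with probability at least $1-1/(8T)$, and on that event $v=\rho\zeta$. Since $0\le N(\zeta)\le T$ and $\mathfrak R(N)\ge1/4$,
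$$\mathbb EN(v)\ge\rho\,(\mathfrak R(N)-\tfrac18)\ge\rho\,\mathfrak R(N)/2.$$
Some fixed $U$ attains at least this average. ∎

## C AUDIT: FINITE-VARIANCE ANALYSIS

### C.1 Controlling valid streams

*Proof of Lemma 4.2.* **Drift.** Fix a stream and let $r_t^\circ=r_t+[-L-\mathbb E_tr_t]_+\ge r_t$. The inner product in (6) lies in $[-L,L]$. Hence $r_t^\circ$ also satisfies (6), with $|\mathbb E_tr_t^\circ|\le L$ and $\mathbb E_t(r_t^\circ)^2\le2V^2$.

The function $F$ is positive, nondecreasing and at most $f$. Thus, whenever $\gamma_t(u)\le0$,
$$\mathbb E_tF(\alpha r_t)\le\mathbb E_tf(\alpha r^\circ_t)\le1+\alpha\langle\mathbb E_t[g_t\tilde q_t],x_t-u\rangle+\alpha^2V^2.$$
In particular every $W_t$ is integrable. Averaging over the streams, with $W_0=1$, gives
$$\mathbb E_tW_t-W_{t-1}\le\langle\mathbb E_t[\lambda_t\tilde q_t],x_t-u\rangle-4\alpha^2V^2W_{t-1}/\nu.$$
Since $0\le\lambda_t\le\alpha W_{t-1}/\nu$ and $V\ge L$, it follows that
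$$\langle\mathbb E_t[\lambda_t\tilde q_t],x_t-u\rangle\ge\mathbb E_t[W_t-W_{t-1}+P_t],\qquad P_t:=\frac{4D^2\|\lambda_t\tilde q_t\|^2}{W_{t-1}}.$$

**Running maximum.** We have $S_t+W_t/S_t\le S_{t-1}+W_t/S_{t-1}$. This is an equality if $S_t=S_{t-1}$. Otherwise $S_t=\sqrt{W_t}$ and it is the AM–GM inequality. Telescoping $S_t+W_t/S_t$ gives
$$\sum_t\frac{W_t-W_{t-1}}{S_{t-1}}\ge S_T-2.\tag{15}$$

**Primal comparison.** Let $\Delta_t=\tilde p_t+R\lambda_t\tilde q_t/S_{t-1}$ and $\bar\Delta_t=\mathbb E_t\Delta_t$. These are square integrable, because $\lambda_t/S_{t-1}\le\alpha\sqrt{W_{t-1}}$. The steps $\eta_t$ are nonincreasing and determined by the past. For all $u\in\mathcal K$, projected gradient descent satisfies
$$\sum_t\langle\Delta_t,x_t-u\rangle\le\frac{D^2}{2\eta_T}+\frac12\sum_t\eta_t\|\Delta_t\|^2.$$
Define $z_1=x_1$ and $z_{t+1}=\Pi_{\mathcal K}(z_t-\eta_t(\bar\Delta_t-\Delta_t))$. The same inequality holds for $z_t$ with directions $\bar\Delta_t-\Delta_t$. The two left sides add up to
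$$\sum_t\langle\bar\Delta_t,x_t-u\rangle+\sum_t\langle\Delta_t-\bar\Delta_t,x_t-z_t\rangle .$$
The second sum has mean zero and does not involve $u$. Also $\mathbb E_t\|\Delta_t-\bar\Delta_t\|^2\le\mathbb E_t\|\Delta_t\|^2$. Using $S_{t-1}^2\ge\max\{1,W_{t-1}\}$, we obtain
$$\mathbb E\max_{u\in\mathcal K}\sum_t\langle\bar\Delta_t,x_t-u\rangle\le\mathbb E\Big[\frac{D^2}{\eta_T}+\sum_t\eta_t\|\Delta_t\|^2\Big]\le\frac R2\mathbb ES_T+\frac{4L^2T}R+R\,\mathbb E\sum_t\frac{P_t}{S_{t-1}}.$$

Restrict the maximum to $\mathcal U$. By convexity, the drift bound and (15), the left side is at least
$$\mathbb E\,\mathrm{Reg}_T+R(\mathbb ES_T-2)+R\,\mathbb E\sum_t\frac{P_t}{S_{t-1}}.$$
The terms in $P_t$ are finite and cancel. Since $R=L\sqrt T$,
$$\mathbb E\,\mathrm{Reg}_T+\tfrac R2\,\mathbb ES_T\le6R.$$
This proves the regret bound. As $\mathrm{Reg}_T\ge-LT$, it also gives $\mathbb ES_T\le14\sqrt T$.

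**Stream sums.** For $z\le0$ we have $F(z)\ge e^z$, and for $z\ge0$ we have $F(z)\ge1+z$. Hence $\log F(z)\ge z-[z]_+^2/2$. Together with $W_T^j\le JS_T^2$, this gives
$$\alpha\sum_tr_t^j\le\log(JS_T^2)+\frac{\alpha^2}2\sum_t[r_t^j]_+^2+5\alpha^2V^2T.$$
The right side is nonnegative. By Jensen's inequality and $\mathbb E[r^j_t]_+^2\le2V^2$, its mean is at most $\Lambda+6\alpha^2V^2T=2\Lambda$. Finally $2\Lambda/\alpha=2\sqrt6\,V\sqrt{T\Lambda}\le5V\sqrt{T\Lambda}$. ∎

### C.2 Moment duality and the gate

*Proof of Lemma 4.3.* We drop the index $t$. By backward induction, $\phi$ is nondecreasing and 1-Lipschitz. For $m\in I$ and $b\ge m^2$, define
$$\Psi(m,b)=\sup\{\mathbb E\phi(\xi):\ \xi\text{ finitely supported in }I,\ \mathbb E\xi=m,\ \mathbb E\xi^2\le b\}.$$
This function is finite, concave (mix two laws), and nondecreasing in $b$. By the recursion, it vanishes at the interior point $(0,4s^2)$. Any supergradient $(a,\beta)$ at that point has $\beta\ge0$ and satisfies (8), because $\phi(y)\le\Psi(y,y^2)$.

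The pairs satisfying (8) form a closed convex set. It is defined by countably many inequalities that are continuous in the past values. Its least-norm element is therefore a measurable function of the past.

Setting $y=0$ in (8) gives $\phi(0)+4\beta s^2\le0$. Monotonicity and the Lipschitz bound then give $\phi(y)+4\beta s^2\le[y]_+$. Combined with (8), this bounds $\phi(y)+4\beta s^2$ by $y\min\{1,a+\beta y\}$ for $y\ge0$, and by $y\max\{0,a+\beta y\}$ for $y\le0$. In both cases
$$\phi(y)\le y\,h(y)-4\beta s^2\qquad(y\in I).$$

Now let $y$ be the corrected value, with $\mu=\mathbb E_ty$ and $\bar g=\mathbb E_th(y)$. Since $\mathrm{Var}_t(y)\le\sigma^2$, we have $\mathbb E_t[yh(y)]\le\mu\bar g+\beta\sigma^2$. Therefore
$$\mathbb E_tr\le v\bar g+(\mu-v)(\bar g-h(0))+\beta\sigma^2-4\beta s^2.$$

If $M=\infty$, then $\mu=v$. Otherwise, because $|v|\le M$, the residual $e=\tilde v-\mathrm{clip}(\tilde v,-2M,2M)$ satisfies
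$$|e|\le[\,|\varepsilon|-M]_+\le\min\{|\varepsilon|,\ \varepsilon^2/(4M)\}.\tag{16}$$
Thus $|\mu-v|\le\sigma^2/(2M)$, while $|\bar g-h(0)|\le3M\beta$. In either case,
$$\mathbb E_tr\le v\bar g-\beta\big(4s^2-\tfrac52\sigma^2\big)\le v\bar g-\beta(s^2-\sigma^2).$$
Lemma 2.2 now gives the mean condition in (6).

Finally, $r$ is a continuous function of $\tilde v$. It is 1-Lipschitz on the clipping interval and has slope $h(0)\in[0,1]$ outside it. Hence $\mathrm{Var}_t(r)\le\sigma^2\le B^2$. ∎

### C.3 Chaining and the bias forecast

We use Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem (Talagrand, 2005), in the following form.

> *Let $\mathcal H_0\subset\mathbb R^T$ be finite, and let $b=\mathbb E\max_{w\in\mathcal H_0}\langle w,\zeta\rangle$. Then $\mathcal H_0\subseteq A_1+A_2$ for sets with the following properties. First, $\sup_{a\in A_1}\|a\|_1\le Cb$. Second, $A_2$ has nested partitions $\mathcal P_n$, with $\mathcal P_0=\{A_2\}$ and $|\mathcal P_n|\le2^{2^n}$, such that*
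> $$\sum_{n\ge0}2^{n/2}\operatorname{diam}_2P_n(a)\le Cb\qquad(a\in A_2).$$
> *Here $P_n(a)$ is the cell of $\mathcal P_n$ containing $a$.*

**Lemma C.1 (A finite family of tests).** *For every metric $N$ there are finitely many sets $\mathcal C_1,\mathcal C_2,\dots$ of vectors of Euclidean norm at most 1, with $|\mathcal C_n|\le2^{2^n}$, such that for all $z\in\mathbb R^T$,*
$$N(z)\le C\,\mathfrak R(N)\Big(\|z\|_\infty+\max_{n\ge1}\max_{\omega\in\mathcal C_n}2^{-n/2}[\langle \omega,z\rangle]_+\Big).$$

*Proof.* Apply the quoted result to a finite set $\mathcal H_0\subseteq\mathcal H$ that contains 0 and is an $\ell_1$-net of $\mathcal H$ of radius $\mathfrak R(N)$. Then $b\le\mathfrak R(N)$. After discarding unused points, $A_2$ is finite. We may refine $\mathcal P_n$ to singletons once $2^{2^n}\ge|A_2|$ and $n\ge1$.

Write $0=o_1+o_2$ with $o_i\in A_i$. Choose a representative point in each cell, taking $o_2$ at level 0. A *link* at level $n\ge1$ is the representative of a cell minus that of its parent. Let $\mathcal C_n$ consist of these links, with the nonzero ones normalized.

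Given $w\in\mathcal H$, take a nearest net point $w_0=a_1+a_2$. Then
$$w=(w-w_0+a_1-o_1)+(a_2-o_2).$$
The first part has $\ell_1$-norm at most $C\mathfrak R(N)$. The second is a sum of links $l_n$, one for each level, with $\|l_n\|_2\le\operatorname{diam}_2P_{n-1}(a_2)$. Hence $\sum_n2^{n/2}\|l_n\|_2\le C\mathfrak R(N)$. Take the inner product with $z$. ∎

**The forecast.** Add a level $\mathcal C_0$ containing the single sequence $\omega_t=-h_t(0)/\sqrt T$. Its norm is at most 1, and its $t$-th entry depends only on $y_1,\dots,y_{t-1}$. Put $z_t=(\tilde v_t-y_t)/\sigma$. For each test $i=(n,\omega)$ with $n\ge0$ and $\omega\in\mathcal C_n$, define
$$\theta^i_t=2^{n/2}\omega_t,\qquad\pi_i=2^{-n-1-2^n},\qquad X_t^i=\prod_{\tau\le t}f(\theta^i_\tau z_\tau)\,e^{-(\theta^i_\tau)^2}.$$
Before round $t$, set
$$\hat b_t=\frac{\sigma^2}{4M}\operatorname{sign}(\kappa_t),\qquad \kappa_t=\sum_i\pi_iX^i_{t-1}\,\theta_t^i\,e^{-(\theta_t^i)^2}.\tag{17}$$

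*Proof of Lemma 4.4.* With the residual $e_t$ of (16), we have $z_t=(e_t-\hat b_t)/\sigma$. Let $m_t=\mathbb E_tz_t=(v_t-\mu_t)/\sigma$. By (16), $|\mathbb E_te_t|\le\sigma^2/(4M)$ and $\mathbb E_te_t^2\le\sigma^2$. Since $\sigma\le M$, rule (17) gives
$$|m_t|\le\tfrac12,\qquad\mathbb E_tz_t^2\le(5/4)^2\le2,\qquad\kappa_tm_t\le0.$$

For any $\mathcal F_t$-measurable $\theta$,
$$e^{-\theta^2}\,\mathbb E_tf(\theta z_t)\le e^{-\theta^2}(1+\theta m_t+\theta^2)\le1+\theta e^{-\theta^2}m_t.$$
Hence $X_t=\sum_i\pi_iX_t^i$ satisfies $\mathbb E_tX_t\le X_{t-1}+\kappa_tm_t\le X_{t-1}$. As $\sum_i\pi_i\le1$, we get $\mathbb EX_T\le1$.

To pass from observations to conditional means, define
$$Y_t^i=\prod_{\tau\le t}\frac{\exp(\theta_\tau^im_\tau-(\theta_\tau^i)^2)}{f(\theta_\tau^iz_\tau)},\qquad Y_t=\sum_i\pi_iY_t^i.$$
The identity $f(a)f(-a)=1+a^4/4$ gives
$$\mathbb E_t[1/f(\theta z_t)]\le\mathbb E_tf(-\theta z_t)\le1-\theta m_t+\theta^2\le e^{-\theta m_t+\theta^2}.$$
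Thus $\mathbb EY_T\le1$ as well.

For $i=(n,\omega)$, we have $X_T^iY_T^i\ge\exp(2^{n/2}\langle\omega,m\rangle-2\cdot2^n)$ and $\log(1/\pi_i)\le2\cdot2^n$. Using $X_T^i\le X_T/\pi_i$, $Y_T^i\le Y_T/\pi_i$ and $\log a\le a$, we obtain
$$2^{n/2}\langle\omega,m\rangle\le6\cdot2^n+X_T+Y_T .$$
Therefore
$$Z:=\max_{n\ge0}\max_{\omega\in\mathcal C_n}2^{-n/2}[\langle\omega,m\rangle]_+\le6+X_T+Y_T,\qquad \mathbb EZ\le8.$$
Lemma C.1 gives $N(v-\mu)=\sigma N(m)\le C\sigma\mathfrak R(N)(\frac12+Z)$. The level-0 test gives $\sum_th_t(0)(\mu_t-v_t)\le\sigma\sqrt T\,Z$. Take expectations in both. ∎

## D WINDOW COUNTS AND UNKNOWN HORIZON

*Proof of Corollary 4.5.* If $\sigma=0$, the single stream of Section 4.1 controls ICV and hence every $\mathrm{WCV}^{(k)}$.

Let $\sigma>0$. For each $k\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, put $\beta=\sqrt{k/T}/s$ and use the stream
$$g_0=0,\qquad g_t=\mathrm{clip}(g_{t-1}+\beta\tilde v_t,0,1),\qquad r_t=g_t\tilde v_t-\beta s^2.$$
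Then $\mathbb E_tr_t\le v_t\mathbb E_tg_t-\beta(s^2-\sigma^2)$, so Lemma 2.2 gives the mean condition in (6). For $a\in[0,1]$, the map $y\mapsto y\,\mathrm{clip}(a+\beta y,0,1)$ is 2-Lipschitz. The stream is therefore $2B$-valid.

There are $J=1+\lceil\log_2T\rceil\le T$ streams, each updated in constant time. Lemma 4.2 gives the regret bound and
$$\mathbb E\Big[\sum_tr_t\Big]_+\le10B\sqrt{2T\log(14T)}.$$
By subadditivity, (5) and Lemma 2.1,
$$\mathbb E\,\mathrm{WCV}^{(k)}(v)\le\mathbb E\,\mathrm{WCV}^{(k)}(\tilde v)+\mathbb E\,\mathrm{WCV}^{(k)}(-\varepsilon)\le\mathbb E\Big[\sum_tr_t\Big]_++4s\sqrt{kT}.$$
Rounding an arbitrary $k$ up to a power of two multiplies the last term by at most $\sqrt2$. This proves the stated bound.

For an unknown horizon, restart on epochs of lengths $1,2,4,\dots$. In the analysis, pad the last epoch with zero losses and zero constraints. A globally feasible action is feasible in each epoch, so the regret is at most the sum of the epoch regrets. A union of $k$ windows meets each epoch in at most $k$ windows, so $\mathrm{WCV}^{(k)}$ is at most the sum of its epoch values. Both sums are geometric and cost only an absolute factor. ∎
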